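# A Covering Proof of Convergence for Penalized Tensor Product Approximations in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Nouy and Falcó on constrained tensor product approximations. In a finite dimensional tensor space, and for a nonnegative, convex and differentiable penalty, successive optimal rank-one corrections, with or without updates, converge to the minimizer of the penalized functional. We cover the complement of the minimizer by open sets, each of which the sequence can visit at most once, and take a finite subcover. No subsequence, passage to the limit along the iterates, or estimate of the decrease is needed. For convex penalties that act separately on each component, we also obtain a geometric rate without differentiability.

*Key words:* Tensor product approximation; Penalization; Greedy algorithm; Convex optimization; Proper Generalized Decomposition

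## 1. Introduction

Separated representations are a standard way of storing and analyzing arrays with many indices [7]. A tensor $u\in V=V_1\otimes\dots\otimes V_d$ is replaced by

$$u_m=\sum_{i=1}^m w_i^1\otimes\dots\otimes w_i^d,\qquad w_i^k\in V_k .$$

Since a best approximation of this form may fail to exist when $d\ge3$ [4], the terms are often computed one at a time. In order to take constraints into account, such as bounds on the components, Nouy and Falcó [8] choose each new term by minimizing a penalized functional

$$J_\epsilon(v)=\frac12\|u-v\|^2+\epsilon\, j(v), \tag{1}$$

and then allow the factors already computed to be updated. Their main result [8, Theorem 4.9] states that $u_m$ converges to the minimizer of $J_\epsilon$ when $V$ is finite dimensional and $j$ is nonnegative, convex, coercive and continuously differentiable.

Two kinds of proofs are available for results of this type. The first extracts a cluster point, shows that it is stationary, and then returns to the whole sequence. This is the method of [8]. It goes back to the general convergence theories of Zangwill [12] and Polak [10], and is also used for the maximum block improvement method [3].

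The second kind estimates the progress made at each step. It has been developed for smooth norms [5], for strongly convex or elliptic functionals [2, 6, 1] and for uniformly smooth convex functionals [11]. It can give rates or reach infinite dimension, but it requires uniform control of the differential and further estimates.

In this paper, we prove the theorem of [8] by counting visits. Suppose that a rank-one correction would take the current approximation from above a level $c$ of $J_\epsilon$ to below it. Then all later approximations lie below $c$, so this situation cannot occur twice. For a fixed correction and a fixed level, the situation defines an open set. These sets cover everything except the minimizer, and compactness ends the proof. We use only the Heine–Borel theorem, the extreme value theorem and elementary properties of convex functions.

The paper is organized in the following way. Section 2 fixes the notation, and section 3 describes the approximations of [8]. Section 4 contains the proof and compares it with earlier ones. Section 5 treats bounds on the components.

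## 2. Tensor product spaces

Throughout, $V=V_1\otimes\dots\otimes V_d$, where $V_k$ is a real Hilbert space of finite dimension $n_k\ge1$ with orthonormal basis $\{e^k_i\}_{i=1}^{n_k}$. The canonical inner product $(\cdot,\cdot)$ on $V$, with norm $\|\cdot\|$, is the one for which the tensors

$$e_l=e^1_{l_1}\otimes\dots\otimes e^d_{l_d},\qquad l\in L=\prod_{k=1}^d\{1,\dots,n_k\},$$

form an orthonormal basis. We write $v(l)=(v,e_l)$ for the components of $v$. The set of elementary tensors

$$\mathcal R_1=\{w^1\otimes\dots\otimes w^d;\ w^k\in V_k\}$$

contains $te_l$ for all $t\in\mathbb R$ and $l\in L$. In particular, it contains $0$.

## 3. Constrained tensor product approximations

### 3.1. The penalized functional

Fix $u\in V$ and $\epsilon\ge0$, and define $J_\epsilon$ by (1).

**Assumption 3.1.** *The penalty $j:V\to[0,\infty)$ is*

*(i) convex and continuous,*

*(ii) differentiable.*

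Every penalty admitted in [8, Assumption 4.2] satisfies these conditions. We do not require $j$ to be coercive.

**Proposition 3.2.** *Under Assumption 3.1(i), the set $S=\{v\in V;\ J_\epsilon(v)\le J_\epsilon(0)\}$ is compact, and $J_\epsilon$ has a unique minimizer $u_\epsilon$ on $V$.*

*Proof.* The set $S$ contains $0$. It is closed by continuity, and bounded because $J_\epsilon(v)\ge\frac12\|u-v\|^2$. Hence $J_\epsilon$ attains a minimum on $S$, which is also its minimum on $V$. The minimizer is unique because $J_\epsilon$ is the sum of a strictly convex function and a convex one. ■

If $j(u)=0$ or $\epsilon=0$, then $J_\epsilon(u)=0$, so that $u_\epsilon=u$.

### 3.2. Progressive construction with updates

Let $z=\sum_{i=1}^m w_i^1\otimes\dots\otimes w_i^d$. An *update of $z$ along dimension $k$* replaces $z$ by the minimizer of $J_\epsilon$ on the linear subspace

$$\mathcal R_m^k(z)=\Big\{\sum_{i=1}^m w_i^1\otimes\dots\otimes v_i^k\otimes\dots\otimes w_i^d;\ v_1^k,\dots,v_m^k\in V_k\Big\}.$$

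**Definition 3.3 (Progressive constrained decomposition).** *Set $u_0=0$. Given $u_m$, choose $w_{m+1}\in\mathcal R_1$ with*

$$J_\epsilon(u_m+w_{m+1})=\min_{w\in\mathcal R_1}J_\epsilon(u_m+w),$$

*and obtain $u_{m+1}$ from $u_m+w_{m+1}$ by finitely many updates, possibly none.*

This includes Definitions 4.6 and 4.7 of [8], whatever the updated dimensions, their order and the number of sweeps. Since $z\in\mathcal R_m^k(z)$, an update never increases $J_\epsilon$. Therefore

$$J_\epsilon(u_{m+1})\le J_\epsilon(u_m+w)\qquad\text{for all } m\ge0 \text{ and } w\in\mathcal R_1. \tag{2}$$

This is the only property of the construction that we use.

**Remark 3.4.** The minima above exist. The elements of $\mathcal R_1$ of norm at most $R$ form a compact set, being the image of $[0,R]$ times the unit spheres of the $V_k$ under $(t,w^1,\dots,w^d)\mapsto t\,w^1\otimes\dots\otimes w^d$. Thus $u_m+\mathcal R_1$ is closed, as is every subspace of $V$. The continuous coercive functional $J_\epsilon$ attains its minimum on every nonempty closed set.

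## 4. Convergence result

### 4.1. Statement and proof

**Theorem 4.1 (Convergence).** *Let $V$ be finite dimensional, let $\epsilon\ge0$, and let $j$ satisfy Assumption 3.1. Every sequence given by Definition 3.3, and more generally every sequence satisfying $u_0=0$ and (2), converges to $u_\epsilon$.*

*More precisely, for each $r>0$ there is an integer $M$, depending only on $J_\epsilon$ and $r$, such that $\|u_m-u_\epsilon\|\ge r$ for at most $M$ indices $m$.*

*Proof.* By (2) with $w=0$, the values $J_\epsilon(u_m)$ are non-increasing, so the sequence stays in $S$. For $w\in\mathcal R_1$ and $c\in\mathbb R$, consider the open set

$$O(w,c)=\{v\in V;\ J_\epsilon(v+w)<c<J_\epsilon(v)\}.$$

*Each of these sets is visited at most once.* If $u_m\in O(w,c)$ and $n>m$, then

$$J_\epsilon(u_n)\le J_\epsilon(u_{m+1})\le J_\epsilon(u_m+w)<c,$$

so $u_n\notin O(w,c)$.

*Every $v\ne u_\epsilon$ lies in one of them.* A critical point of a differentiable convex function is a minimizer, so some partial derivative $(J_\epsilon'(v),e_l)$ is nonzero. Hence $J_\epsilon(v+te_l)<J_\epsilon(v)$ for some $t\in\mathbb R$, and $v\in O(te_l,c)$ for any $c$ strictly between these two values.

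The compact set $\{v\in S;\ \|v-u_\epsilon\|\ge r\}$ is therefore covered by a finite number $M$ of the sets $O(w,c)$, chosen without reference to the sequence. It contains $u_m$ for at most $M$ indices $m$. ■

**Remark 4.2.** Differentiability is used only to show that the sets $O(w,c)$ cover $V\setminus\{u_\epsilon\}$, and it cannot simply be omitted. Let $V=\mathbb R^{2\times2}$, let $u$ be the identity matrix $I$, and take $j(v)=\operatorname{dist}(v,\mathbb RI)$ and $\epsilon=\sqrt2$. For $w\in\mathcal R_1$ we have $|\operatorname{tr}w|\le\|w\|$, so

$$j(w)^2=\|w\|^2-\tfrac12(\operatorname{tr}w)^2\ge\tfrac12\|w\|^2 .$$

It follows that

$$J_\epsilon(w)-J_\epsilon(0)=\tfrac12\|w\|^2-\operatorname{tr}w+\sqrt2\,j(w)\ge\tfrac12\|w\|^2 .$$

The construction without updates thus stays at $0$, although $u_\epsilon=I$.

### 4.2. Comparison with earlier proofs

Two ingredients are shared with earlier work, and both have been proved above. One is the compactness of $S$. The other is that a rank-one correction improves every non-optimal point, as in [8, Lemma 4.10] and [2, Lemma 3.1]. The simplification lies in the passage from these two facts to convergence.

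The shortest earlier argument known to us under the hypotheses of [8] is the cluster point argument given there. Its separate treatment of finite termination and its final use of strong convexity can be removed. Even in this reduced form, it has to

1. introduce the limit of the values $J_\epsilon(u_m)$;
2. extract a convergent subsequence and identify the value of $J_\epsilon$ at its limit;
3. transfer (2) to that subsequence and pass to the limit;
4. deduce the convergence of the whole sequence.

Here these four steps are replaced by one chain of inequalities and a finite subcover. The subcover also gives a bound $M$ valid for all choices of corrections and updates, although it does not make $M$ explicit. In contrast with the quantitative proofs [5, 2, 6, 11, 1], we never compare the differential at two points, nor bound the size of a correction or of the decrease it produces.

The closest earlier idea is Polak's condition [10] that an algorithm decrease the cost by a fixed amount throughout a neighborhood of each non-optimal point. A cluster point there would contradict the convergence of the costs. Our sets are a variant of these neighborhoods. Placing a single level $c$ between the costs before and after the step forbids even a second visit, so the limiting argument disappears. We make no claim of priority for this elementary device in the general theory of descent methods.

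## 5. Application to bounds on the components

The constraints $a(l)\le v(l)\le b(l)$ are treated in [8, section 5.2] with a penalty of the form

$$j(v)=\sum_{l\in L}f_l(v(l)), \tag{3}$$

where $f_l(y)=[a(l)-y]_+^2+[y-b(l)]_+^2$ and $[y]_+=\max\{y,0\}$. Theorem 4.1 applies to this penalty. It also applies when some of the bounds are omitted, in which case $j$ is no longer coercive.

For penalties of the form (3), the covering can be replaced by an identity, and differentiability becomes unnecessary. The proof adapts to fibers of a tensor the usual comparison between the best coordinate step and the average one (see e.g. [9]).

**Proposition 5.1.** *Let $j$ be given by (3), with convex functions $f_l:\mathbb R\to[0,\infty)$, and let $P=n_1\cdots n_d/\max_k n_k$. Every sequence satisfying $u_0=0$ and (2) obeys*

$$\|u_m-u_\epsilon\|^2\le4\Big(1-\frac1P\Big)^mJ_\epsilon(0),\qquad m\ge1 .$$

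*Proof.* Convex functions on $\mathbb R$ are continuous, so Proposition 3.2 applies. Put $E_m=J_\epsilon(u_m)-J_\epsilon(u_\epsilon)$. Choose $k$ with $n_k$ maximal, and partition $L$ into the $P$ fibers along which only $l_k$ varies.

Fix $m$, and let $z_p$ be the tensor equal to $u_\epsilon-u_m$ on the $p$-th fiber and to zero elsewhere. A tensor supported on one fiber is elementary, so $z_p\in\mathcal R_1$. Since $J_\epsilon$ is a sum of functions of single components, we have

$$E_m=\sum_{p=1}^P\big(J_\epsilon(u_m)-J_\epsilon(u_m+z_p)\big)\le P\,(E_m-E_{m+1}),$$

where the inequality comes from (2). Hence $E_m\le(1-1/P)^mE_0$, and $E_0\le J_\epsilon(0)$.

Finally, the parallelogram identity and the convexity of $j$ give

$$J_\epsilon(u_\epsilon)\le J_\epsilon\Big(\frac{u_m+u_\epsilon}2\Big)\le\frac{J_\epsilon(u_m)+J_\epsilon(u_\epsilon)}2-\frac18\|u_m-u_\epsilon\|^2,$$

that is, $\|u_m-u_\epsilon\|^2\le4E_m$. ■

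**Remark 5.2.** A geometric rate in finite dimension was obtained in [2] for strongly convex functionals whose differential is Lipschitz on bounded sets. Proposition 5.1 is restricted to penalties of the form (3). It allows nonsmooth ones, such as $f_l(y)=[a(l)-y]_++[y-b(l)]_+$, and its ratio $1-1/P$ does not depend on $\epsilon$. This ratio is, however, very close to $1$ for large tensors.

## 6. Conclusion

We have proved the convergence theorem of Nouy and Falcó in its full generality by covering the complement of the minimizer with open sets that are visited at most once. The proof treats the constructions with and without updates together, and it includes the unconstrained case $\epsilon=0$. For componentwise convex penalties, an averaging identity gives a geometric rate.

Like the original theorem, these results concern finite dimensional spaces and rest on inequality (2). They do not assert that the heuristic alternating direction algorithms of [8] produce corrections satisfying this inequality.
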